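# The least attainable bias in estimating the optimal value of a stochastic program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under quadratic growth, the sample average estimator of the optimal value of a stochastic program typically has a bias of order $1/N$. We determine how much of it can be removed. Near a distribution at which the optimal value has a second order expansion, every estimator with mean square error $O(1/N)$ has worst case bias at least $(\beta+o(1))/(N\ln N)$. Here $\beta$ is the distance from the standardized second order term to the entire functions of exponential type one. Under Hölder and fourth moment conditions this is the exact local minimax constant. For convex problems with Lipschitz noise we construct a jackknife estimator that needs no smoothness and never has positive bias. With it we find, up to absolute constants, the least worst case bias of such problems under quadratic growth as a function of the sample size, the dimension and the permitted error, when the sample is large relative to the dimension.

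## 1 Introduction

Let $S\subset\mathbb R^m$ be nonempty and compact, and consider the optimal value

$$v(P):=\min_{x\in S}f_P(x),\qquad f_P(x):=\mathbb E_P\{g(x,\omega)\}.\tag{1.1}$$

Given an i.i.d. sample $\omega_1,\dots,\omega_N$ from $P$, it is usually estimated by

$$\hat v_N:=\min_{x\in S}\hat f_N(x),\qquad \hat f_N(x):=N^{-1}\sum_{j=1}^N g(x,\omega_j).\tag{1.2}$$

When the distribution is fixed, we write $f$, $v_0$ and $x_0$ for the objective, the optimal value and the optimal solution. Under quadratic growth and further regularity conditions, Shapiro [17, Theorem 4.4] used a second order Delta theorem to show that

$$\hat v_N=\hat f_N(x_0)+\tfrac12\varphi\big(\nabla\hat f_N(x_0)-\nabla f(x_0)\big)+o_p(N^{-1}),\tag{1.3}$$

where

$$\varphi(\zeta)=\inf_{d\in C(x_0)}\Big\{2d^T\zeta+d^T\nabla^2f(x_0)d+\inf_{w\in T_S^2(x_0,d)}w^T\nabla f(x_0)\Big\}.\tag{1.4}$$

Here $C(x_0)$ is the critical cone and $T^2_S$ is the second order tangent set. The first term in (1.3) is unbiased. The second gives the asymptotic bias $\mathbb E\varphi(Z)/(2N)$, where $Z\sim N(0,\Sigma)$ and $\Sigma$ is the covariance matrix of $\nabla_xg(x_0,\omega)$.

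We ask how small this bias can be made by any estimator that stays close to $\hat f_N(x_0)$. An *estimator* is a measurable function of the sample, possibly with independent randomization. Two examples illustrate the answer.

**Example 1.1** Let $g(x,\omega)=|x-\omega|$ and $S=[0,\frac12]$, with $\omega$ uniform on $[-1,1]$. This is a two-stage linear program with simple recourse. We have $f(x)=(1+x^2)/2$, $x_0=0$ and $\varphi(\zeta)=-\min(\zeta,0)^2$, so the formula above gives the bias $-1/(4N)$. We shall see that, in a shrinking neighborhood of the uniform distribution, the least worst case bias of estimators with mean square error $O(1/N)$ is asymptotic to $\beta_*/(N\ln N)$. The constant $\beta_*\in(0,\infty)$ is the uniform distance from $\frac12\max(t,0)^2$ to the entire functions of exponential type one.

**Example 1.2** Let $Q\subset\mathbb R^m$ be a polyhedral convex cone, let $c,\sigma>0$, and put

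$$g(x,\omega)=c|x|^2-\sigma\omega^Tx,\qquad S=Q\cap\Big[-\frac{\sigma}{2c},\frac{\sigma}{2c}\Big]^m.\tag{1.5}$$

Suppose that $\omega\in\{-1,1\}^m$ has independent coordinates and unknown mean $u$, with $|u|\le1$. The optimal value is $-\sigma^2|\Pi_Qu|^2/(4c)$, where $\Pi_Q$ is the metric projection. The bias of $\hat v_N$ is $O(m\sigma^2/(cN))$. For a suitable cone, depending only on $m$, no estimator with polynomially bounded mean square error improves on this order when $\ln N\le m\le N$.

Section 2 computes the local minimax bias in terms of $\varphi$ and $\Sigma$, without assuming convexity. Section 3 constructs an estimator for convex problems that uses no information about $P$ beyond bounds on the noise. Section 4 shows that either this estimator or $\hat v_N$ is optimal, up to absolute constants, over convex problems with quadratic growth.

The negative bias of $\hat v_N$ underlies the statistical lower bounds of Mak, Morton and Wood [14]. Proposals for reducing it include the jackknife [15] and kernel smoothing [6]. Iyengar, Lam and Wang [10] remove the $1/N$ term from the estimated cost of a computed decision, assuming an influence function expansion. Multilevel methods [2] give unbiased estimators, but use a random and unbounded number of observations. In the other direction, Doss and Sethuraman [7] showed that, when no unbiased estimator exists, driving the bias to zero makes the variance explode. Hirano and Porter [8] ruled out local asymptotic unbiasedness for functionals whose *first* derivative is nonlinear. In our setting the first derivative is linear and the obstruction appears at the second order. To our knowledge, the least attainable bias at that order has not been determined before.

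The idea of gaining a logarithm by approximating a nonsmooth functional, and then estimating the approximation without bias, is due to Lepski, Nemirovski and Spokoiny [13]. Cai and Low [4] showed that it leads to Bernstein's constant in estimating the $\ell_1$ norm of a normal mean. These are the closest precedents for Section 2. Other borrowed ideas are credited where they are used.

## 2 Local asymptotics of the least bias

Fix a distribution $P_0$. In this section $f$, $v_0$, $x_0$, $\mathbb E_0$ and the norms $\|\cdot\|_q$ refer to $P_0$. We make the following assumptions.

**(A1)** There is $c>0$ such that

$$f(x)\ge v_0+c|x-x_0|^2\quad\text{for all }x\in S.\tag{2.1}$$

Moreover, for some finite function $\varphi$, positively homogeneous of degree two,

$$\psi(\zeta):=\min_{x\in S}\{f(x)-v_0+\zeta^T(x-x_0)\}=\tfrac12\varphi(\zeta)+o(|\zeta|^2).\tag{2.2}$$

**(A2)** Each $g(x,\cdot)$ is measurable and $\|g(x_0,\cdot)\|_2<\infty$. For almost every $\omega$, the function $g(\cdot,\omega)$ is differentiable at $x_0$ and Lipschitz on a fixed neighborhood of $S$ with constant $\kappa(\omega)$, where $\|\kappa\|_2<\infty$.

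By [17, Theorem 4.2] (see also [3]), (A1) holds with $\varphi$ given by (1.4) if the minimizer $x_0$ is unique, $f$ is $C^2$ near $x_0$, the growth condition holds locally, and $S$ is second order regular at $x_0$.

Define

$$\alpha(t):=\sup_{x\in S,\ |x-x_0|\le t}\big\|g(x,\cdot)-g(x_0,\cdot)-\nabla_xg(x_0,\cdot)^T(x-x_0)\big\|_2 .$$

Dominated convergence gives $\alpha(t)=o(t)$. For the upper bound we need rates in the remainders.

**(A3)** The norms $\|\kappa\|_4$ and $\|g(x_0,\cdot)\|_4$ are finite. For some $a>0$ we have $\alpha(t)=O(t^{1+a})$, and the remainder in (2.2) is $O(|\zeta|^{2+a})$.

Suppose that $\Sigma$ has rank $k\ge1$. Write

$$\nabla_xg(x_0,\omega)-\mathbb E_0\nabla_xg(x_0,\omega)=B\eta(\omega),$$

where $\eta\in\mathbb R^k$ is centered with identity covariance, so that $BB^T=\Sigma$. Put $F(u):=\frac12\varphi(Bu)$. This function is concave and hence continuous.

Let $\mathcal E$ be the space of entire functions $h$ on $\mathbb C^k$ that are real on $\mathbb R^k$ and satisfy $|h(z)|\le C(1+|z|)^je^{|\operatorname{Im}z|}$ for some $C$ and $j$. By the Paley–Wiener–Schwartz theorem [9, Theorem 7.3.1], this bound holds exactly when the Fourier transform of $h$ is supported in the closed unit ball. Define

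$$\beta:=\inf_{h\in\mathcal E}\ \sup_{u\in\mathbb R^k}|F(u)-h(u)|\in[0,\infty].\tag{2.3}$$

We have $\beta=0$ *if and only if $F$ is a quadratic form*. Indeed, $\mathcal E$ contains the real polynomials. Conversely, if $\beta=0$, then the Fourier transform of $F$ has compact support. Thus $F$ is smooth, and by homogeneity it is quadratic. Also, $\beta<\infty$ if $\nabla F$ is Lipschitz. To see this, convolve $F$ with a real even Schwartz function that has integral one and Fourier transform supported in the ball.

Put $\rho_N:=N^{-1/2}\ln N$ and consider the neighborhoods

$$\mathcal U_N:=\{P\ll P_0:\ \|dP/dP_0-1\|_2\le\rho_N\}.$$

For an estimator $T$ let $b_N(T):=\sup_{P\in\mathcal U_N}|\mathbb E_PT-v(P)|$. For $\gamma>0$, let $\mathcal B_N(\gamma)$ be the infimum of $b_N(T)$ over the estimators that satisfy

$$\mathbb E_P\big(T-\hat f_N(x_0)\big)^2\le N^{\gamma-2}\quad\text{for all }P\in\mathcal U_N.\tag{2.4}$$

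For $\gamma<1$, such estimators have the same first order expansion as in (1.3). As usual in a local minimax problem, they may depend on $P_0$.

**Theorem 2.1** *Suppose that (A1) and (A2) hold, and let $\gamma>0$. Then*

$$\liminf_{N\to\infty}\,(N\ln N)\,\mathcal B_N(\gamma)\ge\beta/\gamma .$$

*If (A3) also holds, then $(N\ln N)\,\mathcal B_N(\gamma)\to\beta/\gamma$.*

**Proof.** Let $\rho=\|dP/dP_0-1\|_2$ and $u_P:=\mathbb E_P\eta$, so that $|u_P|\le\rho$. The two functions

$$f_P(x)-f_P(x_0)\qquad\text{and}\qquad f(x)-v_0+(Bu_P)^T(x-x_0)$$

vanish at $x_0$. By (2.1) and the Cauchy–Schwarz inequality, both are positive at the points of $S$ with $|x-x_0|>\rho\|\kappa\|_2/c$. They differ by at most $\rho\,\alpha(|x-x_0|)$. Consequently

$$v(P)=f_P(x_0)+F(u_P)+o(\rho^2)\tag{2.5}$$

uniformly as $\rho\to0$. Under (A3) the remainder is $O(\rho^{2+a})$.

*Lower bound.* Fix $\varepsilon\in(0,1)$. Truncate $\eta$, center it, and multiply it by a matrix close to the identity. This gives a bounded vector $\eta'$ with

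$$\mathbb E_0\eta'=0,\qquad \mathbb E_0\eta\eta'^T=I,\qquad \mathbb E_0\eta'\eta'^T\preceq(1+\varepsilon)I.$$

For large $N$ and $|u|\le\rho_N/2$, the distribution $dP_u=(1+u^T\eta')\,dP_0$ belongs to $\mathcal U_N$, and $\mathbb E_{P_u}\eta=u$.

Let $T=T_N$ satisfy (2.4), and consider the polynomial

$$U(z):=\mathbb E_0\Big\{\big(T-\hat f_N(x_0)\big)\prod_{j=1}^N\big(1+z^T\eta'(\omega_j)\big)\Big\},\qquad z\in\mathbb C^k.$$

For real $u$ as above, $U(u)=\mathbb E_{P_u}T-f_{P_u}(x_0)$. The Cauchy–Schwarz inequality under $P_u$ gives, for real $y$ and large $N$,

$$|U(u+iy)|^2\le N^{\gamma-2}\Big(1+\mathbb E_0\frac{(y^T\eta')^2}{1+u^T\eta'}\Big)^N\le N^{\gamma-2}e^{(1+2\varepsilon)N|y|^2}.\tag{2.6}$$

Set

$$Y=(1+\varepsilon)\gamma\ln N,\quad \tau^2=(1+2\varepsilon)NY,\quad X=\tau\rho_N/4,\quad h_N(z)=\tau^2U(z/\tau).$$

Note that $Y\to\infty$ and $Y/X\to0$. Suppose that $\tau^2b_N(T_N)\to b<\infty$ along a subsequence. We show that $b\ge\beta$. By (2.5), uniformly for real $|u|\le2X$,

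$$|h_N(u)-F(u)|\le b+o(1)(1+|u|^2).\tag{2.7}$$

By (2.6), for $|u|\le2X$, $|y|\le Y$ and large $N$,

$$|h_N(u+iy)|\le\tau^2N^{\gamma/2-1}e^{|y|^2/(2Y)}\le e^Y.\tag{2.8}$$

Fix a real $u$ with $|u|\le X$ and a real unit vector $\nu$. Consider $q(z)=h_N(u+z\nu)/(z+i)^2$ on the rectangle $|\operatorname{Re}z|\le X$, $0\le\operatorname{Im}z\le Y$. On the bottom side, (2.7) gives $|q|\le C(1+|u|^2)$, where $C\ge1$ does not depend on $N$, $u$ or $\nu$. On the other sides, (2.8) gives $|q|\le e^Y$.

Let $w(z)$ be the harmonic measure of $\mathbb R\setminus[-X,X]$ in the upper half-plane. It is at least $1/2$ on the vertical sides, and $w(it)=\frac2\pi\arctan(t/X)\le t/X$. By the maximum principle,

$$\ln|q(z)|\le\ln\big(C(1+|u|^2)\big)+\operatorname{Im}z+2Yw(z).$$

Taking $z$ purely imaginary, we obtain

$$|h_N(u+iy)|\le C(1+|u|^2)(1+|y|)^2e^{(1+2Y/X)|y|}\qquad(|u|\le X,\ |y|\le Y).$$

By Montel's theorem a further subsequence converges locally uniformly to some $h\in\mathcal E$. By (2.7), $\sup|h-F|\le b$, so $b\ge\beta$. Thus $\liminf\tau^2b_N(T_N)\ge\beta$, and we let $\varepsilon\downarrow0$.

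*Upper bound.* We may assume $\beta<\infty$. Choose $h\in\mathcal E$ with $\sup|F-h|\le\beta+\varepsilon$, and choose $0<\gamma'<\gamma$. Now put $\tau^2=\gamma'N\ln N$ and $\ell=N^{-1/2}\ln^3N$. Let $\chi\in\mathcal E$ be an even Schwartz function with $\chi(0)=1$, and define

$$F_N(u):=\tau^{-2}h(\tau u)\chi(u/\ell).$$

For $|u|\le\rho_N$ we have

$$|F_N(u)-F(u)|\le(\beta+\varepsilon)\tau^{-2}+O(\rho_N^4/\ell^2)=(\beta+\varepsilon+o(1))\tau^{-2}.\tag{2.9}$$

Also $\int|F_N|=O(\ell^{k+2})$. Hence $F_N(u)=\int e^{it^Tu}G_N(t)\,dt$, where $G_N$ is supported in $|t|\le\tau+1/\ell$ and

$$\int|G_N|=O\big(\ell^2(\ell\tau)^k\big)\le N^{-1+o(1)}.$$

We estimate each frequency separately, as is done in Gaussian models in [19]:

$$T:=\hat f_N(x_0)+\operatorname{Re}\int\prod_{j=1}^N\Big(1+\frac{i\,t^T\eta(\omega_j)}N\Big)G_N(t)\,dt.$$

For $P\in\mathcal U_N$ the product has mean $(1+it^Tu_P/N)^N=e^{it^Tu_P}+O(N^{-1}\ln^3N)$. Thus (2.5) and (2.9) give $b_N(T)\le(\beta+\varepsilon+o(1))\tau^{-2}$.

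Since $\eta$ has fourth moments, $\mathbb E_P(t^T\eta)^2\le(1+O(\rho_N))|t|^2$. The mean squared modulus of the product is therefore

$$\big(1+N^{-2}\mathbb E_P(t^T\eta)^2\big)^N\le N^{\gamma'+o(1)}.$$

By Minkowski's inequality, (2.4) holds for large $N$. It remains to let $\varepsilon\downarrow0$ and $\gamma'\uparrow\gamma$. ∎

**Corollary 2.2** *Suppose that (A1) and (A2) hold. If $\mathbb E_P(T_N-v(P))^2=O(1/N)$ uniformly on $\mathcal U_N$, then $\liminf\,(N\ln N)\,b_N(T_N)\ge\beta$. If (A3) also holds, then there are estimators with $(N\ln N)\,b_N(T_N)\to\beta$ and $N\,\mathbb E_P(T_N-v(P))^2\to\operatorname{Var}_0g(x_0,\omega)$ uniformly on $\mathcal U_N$.*

**Proof.** The lower bound used (2.4) only for the distributions $P_u$, whose densities are at most two for large $N$. For these, the hypothesis and (2.5) imply (2.4) for every $\gamma>1$ and large $N$. For the second assertion, let $\gamma\uparrow1$ slowly enough that $\mathbb E_P(T_N-\hat f_N(x_0))^2=o(1/N)$. Then use (2.5) and the fourth moment of $g(x_0,\cdot)$. ∎

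## 3 A Delta method of unbounded order for convex problems

We now drop the reference distribution and all differentiability assumptions. Instead we assume the following.

**(C1)** The set $S$ is convex, each $g(\cdot,\omega)$ is convex on $\mathbb R^m$, and each $g(x,\cdot)$ is integrable.

**(C2)** The noise $g(\cdot,\omega)-f$ is almost surely $L$-Lipschitz on $\mathbb R^m$. For some $\sigma>0$, all $x,y\in\mathbb R^m$ and all real $\lambda$,

$$\mathbb E\exp\{\lambda[g(x,\omega)-g(y,\omega)-f(x)+f(y)]\}\le\exp\{\lambda^2\sigma^2|x-y|^2/2\}.$$

By Hoeffding's lemma, the first part of (C2) implies the second with $\sigma=L$.

The optimal value is not smooth enough for Taylor expansions of high order. Averaging over a random linear perturbation is known to make it smooth as a function of the linear term [1]. We show that, for a suitable perturbation, this also permits expansions of arbitrarily high order in the direction of the whole sampling error $\hat f_N-f$.

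Let $K_1$ be the probability density on $\mathbb R$ proportional to

$$\Big(\frac{\cosh1-\cos t}{1+t^2}\Big)^3 .$$

It is even and extends to an entire function. On the real line it lies between two positive multiples of $(1+t^2)^{-3}$, so it has a finite fourth moment. For $s>0$, put $K(p):=s^{-m}\prod_jK_1(p_j/s)$.

**Lemma 3.1** *There is an absolute constant $A\ge1$ such that $K*K\le A^mK$ and*

$$|K(p+z)|\le e^{A|z|_1/s}K(p)\qquad(p\in\mathbb R^m,\ z\in\mathbb C^m).$$

**Proof.** It suffices to take $m=s=1$. In the integral defining $K_1*K_1(t)$, one of the two arguments has modulus at least $|t|/2$. This gives the first bound.

Next, $|K_1(z)|\le Ce^{3|\operatorname{Im}z|}(1+|z|^2)^{-3}$, and hence $|K_1(t+z)|/K_1(t)\le C'e^{4|z|}$. This proves the second bound for $|z|\ge1$. For $|z|\le1$, the Schwarz lemma then gives $|K_1(t+z)/K_1(t)-1|\le C''|z|$. ∎

Let $\xi$ have density $K$ and be independent of the sample. Define

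$$\vartheta(y,p):=\min_{x\in S}\{y(x)-p^Tx\},\qquad\Phi(y):=\int\vartheta(y,p)K(p)\,dp,\qquad e_s:=v_0-\Phi(f).$$

Since $K$ is even, the smoothing error $e_s$ is nonnegative.

For an integer $1\le r\le N/2$, we use the generalized jackknife weights of [16]:

$$n_i:=N-i\Big\lfloor\frac N{2r}\Big\rfloor,\qquad w_i:=\prod_{j\ne i}\frac{n_i}{n_i-n_j},\qquad i=0,\dots,r.$$

Their behavior for fixed $r$ and nonsmooth functions of a binomial parameter is studied in [11]. They are the Lagrange weights for extrapolating from the points $1/n_i$ to zero. Since $|w_i|\le(4r)^r/(i!(r-i)!)$, we have

$$\sum_iw_i=1,\qquad\sum_iw_in_i^{-l}=0\ \ (1\le l\le r),\qquad\sum_i|w_i|\le(8e)^r.\tag{3.1}$$

Let $\hat f_{n,j}$ be the sample average based on $\omega_{j+1},\dots,\omega_{j+n}$, with indices taken modulo $N$. Our estimator is

$$\tilde v_N:=\sum_{i=0}^r\frac{w_i}{2N}\sum_{j=1}^N\big[\vartheta(\hat f_{n_i,j},\xi)+\vartheta(\hat f_{n_i,j},-\xi)\big].\tag{3.2}$$

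**Theorem 3.2** *There is an absolute constant $C_0$ with the following property. Suppose that:* (i) *(C1) and (C2) hold,* (ii) *$2m\le r\le N/2$ and $mL^2\le\sigma^2N$,* (iii) *$s\ge C_0\sigma\sqrt{m/(rN)}$. Then*

$$(1-2^{-r})\,e_s\le v_0-\mathbb E\tilde v_N\le(1+2^{-r})\,e_s .$$

*In particular, $\mathbb E\tilde v_N\le v_0$.*

Neither a growth condition nor uniqueness of the solution is required here.

**Proof.** We have to show that

$$\Big|\sum_iw_i\,\mathbb E\Phi(\hat f_{n_i})-\Phi(f)\Big|\le2^{-r}e_s.\tag{3.3}$$

*Step 1: reduction to a smooth problem.* Let $\chi_\varepsilon$ be a smooth even probability density supported in the ball of radius $\varepsilon\le1$. Replace $S$ by $\mathbb R^m$ and $g$ by

$$g_\varepsilon:=\big[g+\varepsilon^{-1}\operatorname{dist}^2(\cdot,S)\big]*\chi_\varepsilon+\varepsilon|\cdot|^2 .$$

The new integrands are smooth and strongly convex. The new noise satisfies (C2), by Jensen's inequality, and has a uniformly bounded Hessian.

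Let $y$ be $f$ or $\hat f_n$, and let $y_\varepsilon$ be its modification. Then $y_\varepsilon\ge y+\varepsilon^{-1}\operatorname{dist}^2(\cdot,S)$ everywhere, $y_\varepsilon\le y+C\varepsilon$ on $S$, and $y(x)\ge y(0)-C|x|$, with a nonrandom $C$. Therefore $\min_x\{y_\varepsilon(x)-p^Tx\}$ tends to $\vartheta(y,p)$ and is bounded in modulus by $|y(0)|+C'(1+|p|^2)$. By dominated convergence, it suffices to prove (3.3) for the modified problem.

We now omit $\varepsilon$, and let $x_0$ minimize $f$. Subtracting the centered variable $g(x_0,\omega)-f(x_0)$ from $g$ does not change (3.3). So we may assume that the noise vanishes at $x_0$.

*Step 2: an integral formula.* Fix $n\in[N/2,N]$, and put $\delta=\hat f_n-f$ and $f_t=f+t\delta$. For $t\in[0,1]$, the map $\nabla f_t$ is a diffeomorphism of $\mathbb R^m$, and

$$\frac{d}{dt}\vartheta(f_t,p)=\delta\big((\nabla f_t)^{-1}(p)\big).$$

This derivative is bounded by a nonrandom multiple of $1+|p|$. Substitute $p=\nabla f_t(x)$, as in the analysis of objective perturbation [5]. Fubini's theorem gives

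$$\mathbb E\Phi(\hat f_n)-\Phi(f)=\int_0^1\!\!\int I_n(t,x)\,dx\,dt,\tag{3.4}$$

where

$$I_n(z,x):=\mathbb E\Big\{\delta(x)\,K\big(\nabla f(x)+z\nabla\delta(x)\big)\det\big(\nabla^2f(x)+z\nabla^2\delta(x)\big)\Big\}.$$

For fixed $x$, the vector $(\delta,\nabla\delta,\nabla^2\delta)(x)$ is an average of $n$ bounded, centered, i.i.d. vectors. So $I_n(\cdot,x)$ is entire. Its coefficient of $z^j$ is the expectation of a homogeneous polynomial of degree $j+1$ in this vector, and the polynomial does not depend on $n$.

Expand the averages. Terms with $j+1$ distinct indices have mean zero. What remains is a fixed linear combination of the numbers $n(n-1)\cdots(n-l+1)/n^{j+1}$ with $1\le l\le j$, and hence of $n^{-1},\dots,n^{-j}$. By (3.1), the function $\sum_iw_iI_{n_i}(\cdot,x)$ has a zero of order at least $r+1$ at the origin. By the Schwarz lemma and (3.4), for every $R\ge1$ the left side of (3.3) is at most

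$$(8e/R)^r\max_{N/2\le n\le N}\int\max_{|z|\le R}|I_n(z,x)|\,dx.\tag{3.5}$$

*Step 3: a pointwise bound.* Let

$$\phi(p):=\max_x\{p^T(x-x_0)-f(x)+v_0\}\ge0,\qquad W:=K\cdot(\phi*K).$$

Then $\int\phi K=e_s$. Lemma 3.1 gives

$$\int W=\int\phi\cdot(K*K)\le A^me_s,\qquad W(p+q)\ge e^{-2A|q|_1/s}W(p).\tag{3.6}$$

At $p=\nabla f(x)$ we have $\phi(p+q)\ge\max\{q^T(x-x_0),0\}$. Integrate in $q$, applying Jensen's inequality to all coordinates except one in which $x-x_0$ is largest in modulus. This gives

$$(\phi*K)(\nabla f(x))\ge c_1s|x-x_0|_\infty,\qquad c_1:=\int_0^\infty tK_1(t)\,dt.$$

For $x\ne x_0$, put

$$V:=s^{-1}\max\Big\{|\nabla\delta(x)|_1,\ \frac{|\delta(x)|}{|x-x_0|_\infty}\Big\},\qquad\Delta:=\det\nabla^2f_{1/2}(x).$$

Thus $|\delta(x)|K(\nabla f(x))\le c_1^{-1}VW(\nabla f(x))$. Since $f$ and $\hat f_n$ are convex, $-2\nabla^2f_{1/2}\preceq\nabla^2\delta\preceq2\nabla^2f_{1/2}$. For $|z|\le R$, simultaneous diagonalization bounds the modulus of the determinant in $I_n$ by $(1+|2z-1|)^m\Delta\le(4R)^m\Delta$. With $\lambda:=2AR$, Lemma 3.1 now yields

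$$|I_n(z,x)|\le c_1^{-1}(4R)^m\,W(\nabla f(x))\,\mathbb E\{e^{\lambda V}\Delta\}.\tag{3.7}$$

*Step 4: decoupling.* The variable $V$ is the maximum of $2^m+2$ sample means. Their summands are bounded by $L\sqrt m/s$ and are sub-Gaussian with variance factor $m\sigma^2/s^2$. Hence

$$\mathbb Ee^{\lambda V}\le4^m\exp\{\lambda^2m\sigma^2/(2ns^2)\}.$$

Moreover, replacing at most $m$ observations changes $V$ by at most $\theta:=2m^{3/2}L/(ns)$.

The matrix $\nabla^2f_{1/2}(x)$ is an average of positive semidefinite matrices, one for each observation. By the Cauchy–Binet formula, $\Delta$ is a sum of *nonnegative* terms, each depending on at most $m$ observations. For each term, replace those observations inside $V$ by independent copies. With $\Gamma:=e^{\lambda\theta}\,\mathbb Ee^{\lambda V}$, this gives

$$\mathbb E\{e^{\lambda V}\Delta\}\le\Gamma\,\mathbb E\Delta,\qquad\mathbb E\{e^{-\lambda V}\Delta\}\ge\Gamma^{-1}\mathbb E\Delta.$$

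The second inequality also uses Jensen's inequality. Combining these with (3.6), we get

$$W(\nabla f(x))\,\mathbb E\{e^{\lambda V}\Delta\}\le\Gamma^2\,\mathbb E\{W(\nabla f_{1/2}(x))\Delta\}.\tag{3.8}$$

Assumptions (ii) and (iii) give $m\sigma^2/(ns^2)\le2r/C_0^2$ and $\theta\le4r/C_0$. If $C_0=10\lambda$, then $\Gamma^2\le16^me^r$ for every $x$. By the substitution $p=\nabla f_{1/2}(x)$, the last expectation in (3.8) integrates over $x$ to $\int W$. Since $m\le r/2$, it follows from (3.6)–(3.8) that

$$\int\max_{|z|\le R}|I_n(z,x)|\,dx\le c_1^{-1}(64AR)^me^re_s\le(C_1R)^{r/2}e^re_s,$$

where $C_1\ge1$ is absolute. For $R=256e^4C_1$, the quantity (3.5) is at most $2^{-r}e_s$. This fixes $\lambda$ and $C_0$ and proves (3.3). ∎

## 4 Uniform bounds and the role of the dimension

Let $\mathcal P$ be the class of problems $(S,g,P)$ in $\mathbb R^m$ that satisfy (C1), (C2) and the growth condition (2.1) with given constants $\sigma$, $L$ and $c$. An estimator may depend on $S$, $g$ and these constants, but not on $P$. Put

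$$\varepsilon_N:=\frac{m\sigma^2}{cN}.$$

Let $\mathcal B^*_N(M)$ be the infimum of $\sup_{\mathcal P}|\mathbb ET-v_0|$ over the estimators that satisfy

$$\|T-\hat f_N(x_0)\|_2\le M\varepsilon_N\quad\text{for every problem in }\mathcal P.\tag{4.1}$$

Here $x_0$ and the norm refer to the problem in question.

**Theorem 4.1** *There are absolute constants $C$ and $M_0$ with the following property. Suppose that $2\sigma\sqrt m\le L\le\sigma\sqrt{N/m}$ and $M_0\le M\le e^N$. Then*

$$C^{-1}\varepsilon_N\min\Big\{1,\frac m{\ln M}\Big\}\le\mathcal B_N^*(M)\le C\varepsilon_N\min\Big\{1,\frac m{\ln M}\Big\}.$$

*The upper bound is attained by an estimator whose bias is never positive. The lower bound already holds for the quadratic program (1.5), with a cone $Q$ that depends only on $m$.*

We first construct the cone. Packing arguments of this kind are used for lower bounds on smooth functionals by Koltchinskii and Zhilova [12], following Nemirovski.

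**Lemma 4.2** *There is an absolute constant $c_2>0$ such that, for every $m$, some polyhedral convex cone $Q\subset\mathbb R^m$ satisfies*

$$\sup_{|u|\le1}\big||\Pi_Qu|^2-q(u)\big|\ge c_2(m/d)^2$$

*for all integers $d\ge m$ and all real polynomials $q$ of degree at most $d$.*

**Proof.** We first obtain an absolute lower bound $c_3\in(0,1]$ for polynomials of degree at most $m+1$. Since $|\Pi_Qu|^2=|u|^2-\operatorname{dist}^2(u,Q)$, we may approximate $\operatorname{dist}^2(\cdot,Q)$ instead. For $m\le2$, take a half-space. The squared distance is then not a polynomial on the unit ball, so its distance from this finite dimensional space of polynomials is positive.

For $m\ge3$, put $\epsilon=1/65$. Lift a maximal $\epsilon$-separated subset of the unit ball of $\mathbb R^{m-2}$ to the unit sphere of $\mathbb R^{m-1}$. This gives at least $65^{m-2}>4^m$ unit vectors $y_j$ with mutual distances at least $\epsilon$. Let $u_j=(y_j,1)/\sqrt2$. The polynomials in question form a space of dimension $\binom{2m+1}m\le4^m$. So there are numbers $a_j$ with $\sum|a_j|=1$ such that $\sum a_jq(u_j)=0$ for all of them. Taking $q=1$ shows that the positive $a_j$ sum to $1/2$.

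Let $Q$ be generated by the $u_j$ with $a_j<0$. If $a_j>0$, the vector $(y_j,\epsilon^2/2-1)$ lies in the polar cone of $Q$. Its norm is at most $\sqrt2$, and its inner product with $u_j$ is $\epsilon^2/(2\sqrt2)$. Hence $\operatorname{dist}(u_j,Q)\ge\epsilon^2/4$. It follows that $\sum a_j\operatorname{dist}^2(u_j,Q)\ge\epsilon^4/32$, which proves the first claim.

Now let $q$ have degree at most $d$ and approximation error $b$. Put $h=m/d$. We may assume $b\le h^2$. For a unit vector $\nu$, the polynomial $q_\nu(z)=q(z\nu)$ satisfies $|q_\nu(t)|\le t^2+h^2$ on $[-1,1]$.

Let $J(z)=z+\sqrt{z^2-1}$, with the branch for which $|J|\ge1$. Bernstein's inequality gives $|q_\nu(z)|\le(1+h^2)|J(z)|^d$. So $q_\nu(z)(z+ih)^{-2}J(z)^{-d}$ is bounded in the upper half-plane and has modulus at most one on the real line. Its modulus is then at most one throughout the half-plane. Since $|J(z)|\le e^{|z|}$ and $q_\nu$ is real, we get $|q_\nu(z)|\le4h^2e^m$ for $|z|\le h$.

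Let $\theta=c_3/(16e)$. By Cauchy's estimates, on the ball of radius $\theta h$ the terms of $q$ of degree above $m+1$ sum in modulus to at most

$$8h^2e^m\theta^{m+2}\le\tfrac12c_3(\theta h)^2.$$

By the first claim and homogeneity, the remaining polynomial has error at least $c_3(\theta h)^2$ on that ball. Thus $b\ge\frac12c_3\theta^2h^2$. ∎

**Proof of Theorem 4.1.** *Lower bound.* Take Example 1.2 with the cone of Lemma 4.2. It belongs to $\mathcal P$ by Hoeffding's lemma and the bound $|\omega-u|\le2\sqrt m$. Let $T$ satisfy (4.1). Averaging out any randomization, we may regard $T':=-4cT/\sigma^2$ as a function on $\{-1,1\}^{mN}$.

At $u=0$ we have $x_0=0$ and $\hat f_N(x_0)=0$, so $\|T'\|_2\le4Mm/N$ under the uniform distribution. Expand $T'$ in the orthonormal basis of products of coordinates. Under mean $u$, each product of $j$ coordinates has as its expectation a monomial of degree $j$ in $u$. The squares of these monomials sum to at most $(N|u|^2)^j/j!$.

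Let $d=\max\{m,\lceil4\ln M\rceil\}\le4N$ and $\rho^2=d/(e^3N)\le1$. For $|u|\le\rho$, the expectation $\mathbb E_uT'$ differs from a polynomial of degree at most $d$ by no more than

$$\frac{4Mm}N\Big(\sum_{j>d}\frac{(N\rho^2)^j}{j!}\Big)^{1/2}\le\frac{4Mm}Ne^{-d}.$$

By Lemma 4.2 and homogeneity,

$$\sup_{|u|\le\rho}\big|\mathbb E_uT'-|\Pi_Qu|^2\big|\ge\frac m{Nd}\big(c_2e^{-3}m-4Mde^{-d}\big).$$

Since $de^{-d}\le e^{-d/2}\le M^{-2}$, the right side is at least $c_2m^2/(2e^3Nd)$ when $M_0\ge8e^3/c_2$. Multiplying by $\sigma^2/(4c)$ gives the lower bound.

*Upper bound.* Let $N/2\le n\le N$ and $\delta=\hat f_n-f$. By (2.1),

$$0\le\hat f_n(x_0)-p^Tx_0-\vartheta(\hat f_n,p)\le\frac{|p|^2}{2c}+D,\tag{4.2}$$

where $D:=\sup_x\{|\delta(x)-\delta(x_0)|-\frac c2|x-x_0|^2\}$.

Put $a=\sigma\sqrt{m/n}$ and $Z(t)=\sup_{|x-x_0|\le t}|\delta(x)-\delta(x_0)|$. Dudley's tail bound for processes with sub-Gaussian increments [18, Theorem 8.1.6] gives $\|Z(t)\|_6\le Cat$. Splitting the space into shells with radii $t_j=2^ja/c$, we find

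$$D\le Z(t_0)+\sum_{j\ge1}\big(Z(t_j)-ct_j^2/8\big)_+\le Z(t_0)+\sum_{j\ge1}\frac{64\,Z(t_j)^3}{c^2t_j^4}.$$

The $j$th term has $L^2$ norm $O(2^{-j}a^2/c)$, so $\|D\|_2\le C\varepsilon_N$.

Take $r=\lfloor\frac18\ln M\rfloor$. If $r<2m$, then $\ln M<16m$ and we use $\hat v_N$. By (4.2) with $p=0$, it satisfies (4.1) for large $M_0$, and its bias lies in $[-C\varepsilon_N,0]$.

If $r\ge2m$, use $\tilde v_N$ with $s=C_0\sigma\sqrt{m/(rN)}$. Then

$$\big\||\xi|^2\big\|_2\le Cms^2\le C'c\,\varepsilon_Nm/r.$$

The functions $\hat f_{n,j}$ average over $j$ to $\hat f_N$, and the terms $\pm\xi^Tx_0$ cancel. So (3.1) and (4.2) give

$$\|\tilde v_N-\hat f_N(x_0)\|_2\le C(8e)^r\varepsilon_N\le CM^{1/2}\varepsilon_N,$$

and (4.1) holds for large $M_0$. Finally, (2.1) implies $e_s\le\mathbb E|\xi|^2/(4c)\le C\varepsilon_Nm/r$. Theorem 3.2 completes the proof. ∎

Of the two restrictions on $L$, the upper bound used only $mL^2\le\sigma^2N$. For the program (1.5), the lower bound needs only $m\le N$ and the mean square error at the single distribution $u=0$. This proves the claim in Example 1.2. With no restriction on the variance, $\mathbb E_uT$ is still a polynomial of degree at most $mN$. Lemma 4.2 then shows that every estimator has worst case bias at least $c_2\sigma^2/(4cN^2)$.

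## 5 Examples and discussion

**Example 5.1** Suppose that (2.1) and (A2) hold, and that $f$ is $C^3$ near $x_0$. Let $S$ be defined near $x_0$ by finitely many $C^3$ equality and inequality constraints whose active gradients are linearly independent. By [17, formula (4.27)],

$$\varphi(\zeta)=\min_{d\in C(x_0)}\{2d^T\zeta+d^THd\},$$

where $H$ is the Hessian of the Lagrangian.

The remainder in (2.2) is then $O(|\zeta|^3)$. To see this, first let $S$ be a convex polyhedron. A minimizer $x$ in (2.2) lies within $O(|\zeta|)$ of $x_0$, and its normal cone contains $-\nabla f(x)-\zeta$. There are finitely many normal cones, all closed, so for small $\zeta$ this cone also contains $-\nabla f(x_0)$. Hence $x-x_0\in C(x_0)$, and Taylor's formula gives the claim. In general, a local $C^3$ change of variables makes $S$ polyhedral. Linearizing the transformed perturbation costs only $O(|\zeta|^3)$.

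Suppose further that $H$ is positive definite on the span of $C(x_0)$ and that $\Sigma$ is nonsingular. Then $\nabla\varphi$ is Lipschitz with range $C(x_0)$, and it is linear exactly when $C(x_0)$ is a subspace. So $\beta$ is finite, and *it is positive exactly when strict complementarity fails*.

If exactly one active inequality has a zero multiplier, the constant has a simple form. The critical cone is the sum of a subspace and a ray $\mathbb R_+d_0$. Choose $d_0$ to be $H$-orthogonal to the subspace, with $d_0^THd_0=1$. Then $\varphi(\zeta)+\min(d_0^T\zeta,0)^2$ is a quadratic form. Restricting approximants to a line, and conversely extending them from it, shows that

$$\beta=\beta_*\,d_0^T\Sigma\,d_0 .\tag{5.1}$$

The curvature of $S$ enters this constant through $H$.

**Example 5.2** Consider a two-stage linear program with

$$g(x,\omega)=a^Tx+\max_{y\in\Xi}y^T(\omega-\mathsf Ax),$$

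where $S$ is convex and the dual feasible set $\Xi$ is a nonempty polytope. Conditions (C1) and (C2) hold for every distribution of $\omega$ with finite mean, with $L=\sigma$ equal to any positive upper bound on the diameter of $\mathsf A^T\Xi$. Thus Theorem 3.2 gives a statistical lower bound for discrete and continuous distributions alike.

Fix $m$ and take $M=N^{1/4}$ in Section 4. Uniformly over the distributions that satisfy (2.1) with a given $c$, we obtain

$$\|\tilde v_N-\hat f_N(x_0)\|_2=O(N^{-3/4}),\qquad0\le v_0-\mathbb E\tilde v_N=O\big(1/(N\ln N)\big).$$

This order cannot be improved for two-stage programs in general. In Example 1.1 we have $\Sigma=1$ and $\alpha(t)=O(t^{3/2})$, and (2.2) has no remainder for small $\zeta$. So Corollary 2.2 applies with $\beta=\beta_*$, as announced.

These results have some limits. The estimator that attains the exact constant in Theorem 2.1 depends on the center $P_0$ of the neighborhood. The estimator (3.2) does not, but we have shown only that it attains the optimal order, and the absolute constants in our proof are too large for numerical use. We have also kept the feasible set deterministic throughout.

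## References

[1] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach, "Learning with differentiable perturbed optimizers", *Advances in Neural Information Processing Systems*, 33 (2020).

[2] J.H. Blanchet, P.W. Glynn and Y. Pei, "Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications", arXiv:1904.09929.

[3] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[4] T.T. Cai and M.G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional", *Ann. Statist.*, 39 (2011), 1012–1041.

[5] K. Chaudhuri, C. Monteleoni and A.D. Sarwate, "Differentially private empirical risk minimization", *J. Mach. Learn. Res.*, 12 (2011), 1069–1109.

[6] D. Dentcheva and Y. Lin, "Bias reduction in sample-based optimization", arXiv:2103.07553.

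[7] H. Doss and J. Sethuraman, "The price of bias reduction when there is no unbiased estimate", *Ann. Statist.*, 17 (1989), 440–442.

[8] K. Hirano and J.R. Porter, "Impossibility results for nondifferentiable functionals", *Econometrica*, 80 (2012), 1769–1790.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin, 1983.

[10] G. Iyengar, H. Lam and T. Wang, "Optimizer's information criterion: dissecting and correcting bias in data-driven optimization", arXiv:2306.10081.

[11] J. Jiao, Y. Han and T. Weissman, "Bias correction with jackknife, bootstrap, and Taylor series", arXiv:1709.06183.

[12] V. Koltchinskii and M. Zhilova, "Efficient estimation of smooth functionals in Gaussian shift models", arXiv:1810.02767.

[13] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function", *Probab. Theory Related Fields*, 113 (1999), 221–253.

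[14] W.-K. Mak, D.P. Morton and R.K. Wood, "Monte Carlo bounding techniques for determining solution quality in stochastic programs", *Oper. Res. Lett.*, 24 (1999), 47–56.

[15] A. Partani, D.P. Morton and I. Popova, "Jackknife estimators for reducing bias in asset allocation", *Proceedings of the Winter Simulation Conference*, 2006.

[16] W.R. Schucany, H.L. Gray and D.B. Owen, "On bias reduction in estimation", *J. Amer. Statist. Assoc.*, 66 (1971), 524–533.

[17] A. Shapiro, "Statistical inference of stochastic optimization problems", in *Probabilistic Constrained Optimization* (S.P. Uryasev, ed.), Kluwer, 2000.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] F. Zhou and P. Li, "A Fourier analytical approach to estimation of smooth functions in Gaussian shift model", preprint, 2019.
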